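# Subpolynomial Iteration Counts with One Kronecker Product Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A=T\otimes I+I\otimes T$ be the five-point Poisson matrix of order $n$. We ask how few conjugate gradient steps, in exact arithmetic, suffice to halve every initial error when the preconditioner is one fixed, positive definite Kronecker product $B\otimes C$. The nearest Kronecker product in the Frobenius norm needs $\Theta(n^{1/2})$ steps, and the standard condition number estimate is never better than order $n^{1/4}$. We construct factors for which $\exp(O((\log n\log\log n)^{1/4}))$ steps suffice. Among factors that commute with $T$, the order of this exponent is optimal. In a fixed dimension $d\ge3$, with $d$ factors that commute with $T$, the optimal count is $\exp((\log n)^{(d-2)/(d-1)+o(1)})$.

## 1 Introduction

Suppose $T\in\mathbb R^{N\times N}$ is the tridiagonal matrix with stencil $[-1\ \ 2\ \ {-1}]$, and let

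$$A=T\otimes I+I\otimes T,\qquad n=N^2. \tag{1}$$

Our subject is the choice of symmetric positive definite (SPD) matrices $B,C\in\mathbb R^{N\times N}$ that make $M=B\otimes C$ as effective a preconditioner as possible. We measure effectiveness by $\mathrm{it}(A,M)$, the least number of preconditioned conjugate gradient steps that halves the $A$-norm of every initial error in exact arithmetic. A reduction by a factor $\epsilon$ then takes at most $\mathrm{it}(A,M)\lceil\log_2(1/\epsilon)\rceil$ steps.

Van Loan and Pitsianis (1993) chose the factors by minimizing $\|A-B\otimes C\|_F$. They tested this choice on (1), observed counts of roughly $\sqrt n$, and left the analysis open. We show that $\sqrt n$ is the true order. Minimizing the condition number of $M^{-1}A$ instead gives $O(n^{1/4})$ steps. Every SPD Kronecker product leaves a condition number of order at least $\sqrt n$, so one might expect $n^{1/4}$ to be the limit.

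In fact, the count can be made smaller than every power of $n$. Our main result is

$$\min\ \mathrm{it}(A,B\otimes C)=\exp\Big(\Theta\big((\log n\,\log\log n)^{1/4}\big)\Big), \tag{2}$$

where the minimum is over all SPD $B$ and $C$ that commute with $T$.

The upper bound starts from a simple identity. If $T=BC$ with commuting factors, then

$$(B\otimes C)^{-1}A=C\otimes C^{-1}+B^{-1}\otimes B .$$

We split each eigenvalue of $T$ by giving some digits of its logarithm to $B$ and the others to $C$. The preconditioned matrix is badly conditioned, but its eigenvalues fall into a few wide clusters and many narrow ones, arranged so that a polynomial of low degree is small on all of them.

The lower bound allows $B$ and $C$ to be arbitrary positive functions of $T$. This class contains the Frobenius factors, the ADI factors $T+sI$, and fractional powers of $T$. It also contains the optimizer of any criterion that is invariant under orthogonal similarities $Q_1\otimes Q_2$, provided the optimal $M$ is unique. (Change the sign of one eigenvector of $T$ at a time.) For factors outside this class we prove only a much weaker bound.

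These results are asymptotic, and we do not propose a competitor to fast Poisson solvers. Our factors are generally dense. A system $Mz=r$ costs $O(n^{3/2})$ flops by factorization, or $O(n\log n)$ by sine transforms.

The paper proceeds as follows. In §2 we collect the polynomial tools, and in §3 we analyze the two familiar choices of $M$. The upper and lower bounds in (2) are proved in §4 and §5. Higher dimensions are treated in §6 and unrestricted factors in §7.

Earlier work on Kronecker preconditioners mostly optimizes a norm or a condition number. See Voet (2023) for nearest Kronecker products and approximate inverses, Dressler, Uschmajew, and Chandrasekaran (2022) for the spectral norm, and Li (2026) for the condition number. The best earlier bound we know for (1) with one fixed SPD Kronecker product is the $O(n^{1/4})$ of single-parameter ADI. Logarithmic counts are classical when the shifts vary from step to step (Peaceman and Rachford (1955)), and sums of several Kronecker products approximate $A^{-1}$ well (Grasedyck (2004)). By (2), no fixed pair of factors commuting with $T$ achieves even a polylogarithmic count.

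Products of polynomials adapted to separate clusters are a standard tool; see Axelsson and Lindskog (1986). Kelner et al. (2021) give nearly matching upper and lower bounds for a prescribed union of wide intervals. In our problem the spectrum is chosen along with the preconditioner, and the narrow clusters are essential. We also borrow three ideas from combinatorics: the digit splitting of Raikov and Stöhr for thin additive bases (see Halberstam and Roth (1966)), the counting argument of Kővári, Sós, and Turán (1954), and Ruzsa's triangle inequality.

## 2 The Polynomial Framework

For a nonempty finite set $E\subset(0,\infty)$, let $\delta(E)$ be the least degree of a polynomial $p$ with $p(0)=1$ and $|p|\le1/2$ on $E$. The worst relative $A$-norm error after $k$ steps equals the minimum, over $p$ of degree at most $k$ with $p(0)=1$, of $\max|p|$ on the spectrum $\lambda(M^{-1}A)$. See Greenbaum (1979). Thus

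$$\mathrm{it}(A,M)=\delta(\lambda(M^{-1}A)).$$

If $E\subset[\alpha,K\alpha]$, Chebyshev polynomials give $\delta(E)=O(\sqrt K)$.

**Lemma 2.1** *The degree $\delta(E)$ is attained by a polynomial whose zeros all lie in $[\min E,\max E]$.*

**Proof.** Write $p(z)=\prod_j(1-w_jz)$ and replace each $w_j\in\mathbb C$ by the nearest point of $[1/\max E,1/\min E]$. For $z\in E$, this does not increase $|1-w_jz|=z|z^{-1}-w_j|$. □

The next lemma is the usual rule for combining clusters.

**Lemma 2.2** *If $E_1,\dots,E_g\subset[\alpha,K\alpha]$ are nonempty finite sets with $\max E_i\le\min E_{i+1}$, then*

$$\delta(E_1\cup\dots\cup E_g)\le(\log_2 8K)^{g-1}\prod_i\delta(E_i).$$

**Proof.** By induction we may take $g=2$. Let $p_1,p_2$ be given by Lemma 2.1, with degrees $k_1,k_2$. Then $|p_2|\le1$ on $E_1$ and $|p_1|\le K^{k_1}$ on $E_2$. Hence $p_1p_2^{\nu}$, with $\nu=\lceil k_1\log_2K\rceil+1$, has modulus at most $1/2$ on both sets. Its degree is at most $k_1k_2(3+\log_2K)$. □

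For geometrically spaced clusters of equal absolute width we can do much better. We call such a set a *ladder*.

**Lemma 2.3** *Let $q\ge2$ and $\alpha>0$, and let $1\le u\le v$ be integers. If*

$$E\subset\bigcup_{t=u}^{v}[\alpha q^t,\ \alpha q^t+\alpha],$$

*then $\delta(E)\le4v\exp(4\sqrt v-4\sqrt u)$.*

**Proof.** Put $\rho_t=2\exp(4\sqrt t-4\sqrt u)$ and

$$p(z)=\prod_{l=u}^v\Big(1-\frac{z}{\alpha(q^l+1)}\Big)^{\lceil\rho_l\rceil}.$$

Since $\lceil\rho_l\rceil\le2\rho_l$, the degree is within the stated bound. On interval $t$, linear factor $l$ has modulus at most $1$ if $l>t$, at most $q^{-t}$ if $l=t$, and at most $q^{t-l}$ if $l<t$.

For $l<t$ we have $\rho_l\le\rho_te^{-2(t-l)/\sqrt t}$. Also $\sum_{j\ge1}je^{-\sigma j}=(2\sinh(\sigma/2))^{-2}\le\sigma^{-2}$. Therefore

$$\log_q|p(z)|\le-t\rho_t+2\rho_t\cdot\frac t4=-\frac{t\rho_t}2\le-1.\qquad\square$$

## 3 Two Familiar Preconditioners

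The eigenvalues of $T$ are

$$\lambda_i=4\sin^2\frac{i\pi}{2N+2},\qquad i=1{:}N,$$

with orthonormal eigenvectors $u_i$. They are at least $N^{-2}$ apart, and $\lambda_N/\lambda_1=\Theta(n)$. We first settle the order of the count for the Frobenius choice.

**Theorem 3.1** *If $N\ge2$ and $M=B\otimes C$ minimizes $\|A-B\otimes C\|_F$ for (1), then $\sqrt n/20\le\mathrm{it}(A,M)=O(\sqrt n)$.*

**Proof.** By Corollary 2.2 of Van Loan and Pitsianis (1993), $vec(B)vec(C)^T$ is a best rank-one approximation of $vec(T)vec(I)^T+vec(I)vec(T)^T$. The nonzero eigenvalues of this matrix are $2N\pm\sqrt N\|T\|_F$. The dominant eigenvector is $vec(T+sI)$, where $s=\|T\|_F/\sqrt N=\sqrt{6-2/N}$. So $M$ is a positive multiple of $(T+sI)\otimes(T+sI)$. Its condition number is at most $9$, which gives the upper bound.

After scaling, the spectrum of $M^{-1}A$ contains the numbers

$$\frac{4s\lambda_i}{(\lambda_i+s)^2}=\sin^2\omega_i,\qquad\omega_i=2\arctan\sqrt{\lambda_i/s}.$$

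Every point of $[0,\pi/2]$ is within $5/N$ of some $\omega_i$. Let $p$ attain $k=\mathrm{it}(A,M)$ and put $f(\omega)=p(\sin^2\omega)$. Bernstein's inequality $\|f'\|_\infty\le2k\|f\|_\infty$ gives

$$\|f\|_\infty\le\tfrac12+(10k/N)\|f\|_\infty.$$

Since $\|f\|_\infty\ge f(0)=1$, we get $k\ge N/20$. □

The second fact is elementary, and we include it only for comparison.

**Theorem 3.2** *Let $\kappa=\lambda_N/\lambda_1$. For all SPD $B$ and $C$, the ratio of the extreme eigenvalues of $(B\otimes C)^{-1}A$ is at least $(\kappa+1)/(2\sqrt\kappa)$. Equality holds for $B=C=T^{1/2}$.*

**Proof.** The generalized Rayleigh quotients at $u_i\otimes u_j$ are

$$\rho_{ij}=\frac{\lambda_i+\lambda_j}{(u_i^TBu_i)(u_j^TCu_j)},$$

and $\rho_{1N}\rho_{N1}/(\rho_{11}\rho_{NN})=(\kappa+1)^2/(4\kappa)$. This proves the bound. For $B=C=T^{1/2}$ the eigenvalues are $\sqrt{\lambda_i/\lambda_j}+\sqrt{\lambda_j/\lambda_i}$. □

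## 4 The Digit Preconditioner

The construction applies to any Kronecker sum of two SPD matrices.

**Theorem 4.1** *Suppose $T_1$ and $T_2$ are SPD with spectra in a common interval $[\alpha,\kappa\alpha]$, where $\kappa\ge30$. Let $A=T_1\otimes I+I\otimes T_2$. There are positive functions $b$ and $c$, depending only on $\alpha$ and $\kappa$, such that*

$$\mathrm{it}\big(A,\ b(T_1)\otimes c(T_2)\big)\le\exp\big(\gamma_1(\log\kappa\,\log\log\kappa)^{1/4}\big),$$

*where $\gamma_1$ is an absolute constant.*

**Proof.** Scale so that the spectra lie in $[1,\kappa]$, and set

$$q=\log\kappa,\qquad h=(q\log q)^{1/4},\qquad m=\lceil h^2\rceil+4,\qquad J=\lceil h/\log q\rceil+3.$$

Then $mJ^2>\log_q\kappa$. Each $x\in[1,\kappa]$ therefore has a unique expansion

$$\log_qx=f+i+mj+mJr,$$

with $0\le f<1$ and integers $0\le i<m$ and $0\le j,r<J$. We deal out the four digits alternately:

$$b(x)=q^{\,i+mJr},\qquad c(x)=q^{\,f+mj}.$$

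Since $b(x)c(x)=x$, every eigenvalue of the preconditioned matrix has the form

$$\mu=\frac{x+y}{b(x)c(y)}=\frac{c(x)}{c(y)}+\frac{b(y)}{b(x)}=q^\sigma+q^t .$$

In particular $\mu\in[1/\kappa,2\kappa]$. Letting $i,j,r$ now denote differences of digits, we have

$$|\sigma-mj|<1,\qquad t=i+mJr,\qquad|i|<m,\quad|j|,|r|<J.$$

Define the wide intervals $W_l=[q^{ml-1},q^{ml+2})$ for $-J<l\le J+1$. If $t\le mj+1$, then $\mu\in W_j$. Otherwise $t\ge mj+2$, which forces $r\ge0$. There are two cases.

*Case 1: $r\in\{0,1\}$.* Write $t=ml+w$ with $-1\le w\le m-2$. Then $j\le l\le J+1$, so $q^\sigma<q^{ml+1}$. If $w\le1$, then $\mu\in W_l$. If $w\ge2$, then $l\in\{-1,0,J-1,J\}$, and $\mu$ lies in the ladder with

$$\alpha=q^{ml+1},\qquad u=1,\qquad v=m-3.$$

This ladder lies between $W_l$ and $W_{l+1}$.

*Case 2: $r\ge2$.* Since $j\le J-1$, the eigenvalue lies in the ladder with

$$\alpha=q^{m(J-1)+1},\qquad u=mJ(r-1),\qquad v=u+2m-2.$$

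This ladder is contained in $[q^{mJr-m+1},q^{mJr+m}]$. These intervals are disjoint and lie above $W_{J+1}$. Moreover,

$$\sum_{r=2}^{J-1}(\sqrt v-\sqrt u)\le\sum_{r=2}^{J-1}\sqrt{\frac{m}{J(r-1)}}\le2\sqrt m .$$

We have split the spectrum into $O(J)$ consecutive pieces. A piece inside some $W_l$ has $\log\delta=O(\log q)$. Each ladder has $\log(4v)=O(\log q)$, and the sum of $\sqrt v-\sqrt u$ over all the ladders is at most $6\sqrt m$. Lemmas 2.2 and 2.3, with $K=2\kappa^2$, now give

$$\log\mathrm{it}=O(J\log q+\sqrt m)=O(h).\qquad\square$$

Taking $T_1=T_2=T$ gives the upper bound in (2). A congruence extends it to two-term sums.

**Corollary 4.2** *Suppose $A=G_1\otimes F_1+G_2\otimes F_2$ with all four factors SPD. If the spectra of $G_2^{-1}G_1$ and $F_1^{-1}F_2$ lie in $[\alpha,\kappa\alpha]$, with $\kappa\ge30$, then some SPD Kronecker product attains the bound of Theorem 4.1.*

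**Proof.** With $P=G_2^{1/2}\otimes F_1^{1/2}$, the matrix $P^{-1}AP^{-1}$ is a Kronecker sum covered by the theorem. Take $M=P\,(b(T_1)\otimes c(T_2))\,P$. □

This includes the nine-point stencil in §6 of Van Loan and Pitsianis (1993), again with $\kappa=O(n)$.

## 5 The Lower Bound

The plan is to show that the logarithms of the preconditioned eigenvalues have many distinct differences, whatever functions of $T$ are used. The set where a polynomial of low degree is small cannot supply that many differences, once the immediate vicinity of its zeros is removed.

We allow a fixed dimension $d\ge2$, so that the lemmas can be reused in §6. Implied constants depend only on $d$, and $N$ is sufficiently large. Set

$$S=5\log N,\qquad\eta=S^{-(2d+4)}.$$

A *cell* is an interval $[l\eta,(l+1)\eta)$ with $l\in\mathbb Z$. For $X\subset\mathbb R$, let $|X|_\eta$ be the total length of the cells that meet $X$. Cardinality is written $\#X$, and $X\pm Y$ denotes the set of all sums or differences.

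By Lemma 2.1 it suffices to study polynomials

$$p(z)=\prod_{j=1}^k(1-ze^{-t_j}),\qquad t_1\le\dots\le t_k.$$

Our lower bounds are $N^{o(1)}$, so we may assume $k\le N^{1/100}$. Put $H=1+\lfloor\log_2k\rfloor\le S$ and

$$\Omega=\{s\in\mathbb R:\ |p(e^s)|\le\tfrac12,\ \ |s-t_j|\ge e^{-S}\text{ for all }j\}.$$

### 5.1 Where a Polynomial Can Be Small

We first divide $\Omega$ into a wide part and a narrow part.

**Lemma 5.1** *There is a partition $\Omega=\Omega_1\cup\Omega_2$ with the following properties.*

*(a) $|\Omega_1|_\eta=O(H)$.*

*(b) For every $\Delta\ge\log^2S$, the set $\Omega_1$ is covered by $O(1+H/\log\Delta)$ intervals of length $2\Delta$.*

*(c) The set $\Omega_2$ is covered by $O(HS)$ intervals of length $4\eta$.*

*(d) For every $r\ge1$, the set $\Omega_2$ is covered by $H$ intervals of length $2r$ together with at most $8HS/r$ intervals of length $4\eta$.*

**Proof.** Let $\phi(u)=-\log(1-e^{-u})=\sum_{l\ge1}e^{-lu}/l$ for $u>0$, and write $u_+=\max(u,0)$. Since $\log|1-e^u|=u_+-\phi(|u|)$, every $s\in\Omega$ satisfies

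$$G(s):=\log2+\sum_j(s-t_j)_+\ \le\ \sum_j\phi(|s-t_j|). \tag{3}$$

Put $\psi(u)=\phi(|u|+\eta)$ and $\Psi(s)=\sum_j\psi(s-t_j)$. We use three facts about $\psi$.

1. The series gives $e^{-|u|-\eta}\le\psi(u)\le\phi(\eta)e^{-|u|}$, and $\phi(\eta)=O(\log S)$. In particular, $u_++\psi(u)\ge0.9$ for $u>-\eta$.
2. For $v\ge\eta$ we have $|\phi'(v)|/\phi(v)\le(1-e^{-v})^{-1}\le2/\eta$. Hence $\psi$ changes by a factor of at most $8$ when its argument moves by at most $\eta$. Likewise, $\phi(|u|)\le8\psi(u)$ for $|u|\ge\eta$.
3. We have $\int_{-\infty}^u\psi\le4(u_++\psi(u))$. For $u\le0$, integrate the series. For $u>0$, use $\int_{\mathbb R}\psi\le\pi^2/3$ and fact 1.

Define $\Omega_1=\{s\in\Omega:G(s)\le16\Psi(s)\}$ and $\Omega_2=\Omega\setminus\Omega_1$.

*Part (a).* The function $R(s)=1+\int_{-\infty}^s\Psi$ increases from $1$ to at most $1+4k$. By fact 3, $R\le4(G+\Psi)$, so $R'/R\ge1/68$ on $\Omega_1$. By fact 2, both $R$ and $R'$ change by a factor of at most $8$ within a cell. Thus $(\log R)'\ge1/(64\cdot68)$ on every cell that meets $\Omega_1$. Integration gives (a).

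*Part (b).* Let $Q(s)=\sum_j\min(1,e^{s-t_j})\le k$. By fact 1,

$$\log2\le G(s)\le16\phi(\eta)Q(s)\qquad(s\in\Omega_1).$$

Suppose $s,s'\in\Omega_1$ and $s'\ge s+\Delta$. At most $2G(s')/\Delta$ indices have $t_j\le s+\Delta/2$. The other indices contribute at most $e^{-\Delta/2}Q(s')$ to $Q(s)$. Hence

$$Q(s)\le\Big(\frac{32\phi(\eta)}\Delta+e^{-\Delta/2}\Big)Q(s')\le\Delta^{-1/3}Q(s').$$

On $\Omega_1$, the values of $Q$ vary by a factor $O(k\log S)$. A $\Delta$-separated subset of $\Omega_1$ therefore has $O(1+H/\log\Delta)$ points. A maximal such subset provides the cover.

*Part (c).* Let

$$\nu(s)=\#\{j:|s-t_j|<\eta\},\qquad m(s)=\#\{j:t_j<s+\eta\}.$$

Since $\phi(e^{-S})\le2S$, inequality (3) and fact 2 give $G\le8\Psi+2S\nu$ on $\Omega$. On $\Omega_2$ we have $8\Psi<G/2$, so

$$G(s)\le4S\nu(s)\qquad(s\in\Omega_2). \tag{4}$$

In particular $\nu\ge1$ there. Fact 1 also gives $m\le(G+\Psi)/0.9\le2G\le8S\nu$ on $\Omega_2$. If $s,s'\in\Omega_2$ and $s'\ge s+2\eta$, then

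$$1\le m(s)\le m(s')-\nu(s')\le\Big(1-\frac1{8S}\Big)m(s').$$

Since $m\le k$, a $2\eta$-separated subset of $\Omega_2$ has $O(HS)$ points.

*Part (d).* Let $\tau_i=t_{2^i}$ for $0\le i<H$, and let $\tau_H=\infty$. The $H$ long intervals are $[\tau_i-r,\tau_i+r]$.

A point $s\in\Omega_2$ outside them is within $\eta$ of some $t_j$, so it lies in $(\tau_i+r,\tau_{i+1}-r)$ for some $i$. Then $G(s)\ge2^ir$, and (4) gives $\nu(s)\ge2^ir/(4S)$. All the indices counted by $\nu(s)$ are less than $2^{i+1}$. For each $i$, a $2\eta$-separated set of such points therefore has at most $8S/r$ elements. □

**Corollary 5.2** *With $g=1+H/\log S$, we have $|\Omega-\Omega|_\eta=O\big(\sqrt{SH^3g}\,\big)$.*

**Proof.** Apply (b) with $\Delta=S^{1/8}$, and assign each cell meeting $\Omega_1$ to one covering interval that it meets. This partitions $\Omega_1$ into $O(g)$ sets $X_l$ of diameter at most $3S^{1/8}$. By (a), the numbers $h_l=|X_l|_\eta$ sum to $O(H)$. From this partition and (c),

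$$|\Omega_1-\Omega_1|_\eta=O(g^2S^{1/8}),\qquad|\Omega_2-\Omega_2|_\eta=O(H^2S^2\eta)=O(1).$$

Both are within the claimed bound, because $g=O(H)$.

For the mixed differences, apply (d) with $r_l=\sqrt{S(1+h_l)}$. Each long interval contributes $O(r_l)$ to $|X_l-\Omega_2|_\eta$, and each short one contributes $O(h_l)$. So

$$|X_l-\Omega_2|_\eta=O(Hr_l+HSh_l/r_l)=O\big(H\sqrt{S(1+h_l)}\big).$$

The same bound holds for $\Omega_2-X_l$. Finally, $\sum_l\sqrt{1+h_l}=O(\sqrt{gH})$ by the Cauchy–Schwarz inequality. □

### 5.2 Eigenvalues Close to the Zeros

Next we show that few eigenvalues are lost by removing the vicinity of the zeros.

**Lemma 5.3** *Let $X$ and $Y$ be nonempty sets of eigenvalues of $T$, let $0\le w\le4(d-2)$, and let $\beta_1,\beta_2$ be arbitrary real functions. Put*

$$s(x,y)=\log(x+y+w)-\beta_1(x)-\beta_2(y).$$

*Call $(x,y)$ exceptional if $|s(x,y)-t_j|<e^{-S}$ for some $j$. The proportion of exceptional pairs in $X\times Y$ is at most $(1/\#X+k^2/\#Y)^{1/2}$.*

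**Proof.** For $x\ne x'$ and $y\ne y'$,

$$|s(x,y)-s(x',y)-s(x,y')+s(x',y')|=\left|\int_x^{x'}\!\!\int_y^{y'}\frac{d\zeta\,d\xi}{(\xi+\zeta+w)^2}\right|\ge\frac{N^{-4}}{16d^2}>4e^{-S}.$$

Fix $x\ne x'$. To each $y$ for which $(x,y)$ and $(x',y)$ are both exceptional, attach a pair of indices $(j,j')$ that witnesses this. By the inequality, distinct $y$ receive distinct pairs. So there are at most $k^2$ such $y$.

Let $f_y$ be the proportion of $x$ for which $(x,y)$ is exceptional. The mean of $f_y^2$ is then at most $1/\#X+k^2/\#Y$. The Cauchy–Schwarz inequality completes the proof. □

### 5.3 Optimality of the Digit Preconditioner

**Theorem 5.4** *There is an absolute constant $\gamma_2>0$ such that, for all sufficiently large $n$ and all SPD $B$ and $C$ that commute with $T$, the matrix (1) satisfies*

$$\mathrm{it}(A,B\otimes C)\ge\exp\big(\gamma_2(\log n\,\log\log n)^{1/4}\big).$$

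**Proof.** The eigenvalues of $T$ are simple, so $B=\exp\beta_1(T)$ and $C=\exp\beta_2(T)$ for some real functions $\beta_1,\beta_2$. The logarithms of the preconditioned eigenvalues are the numbers $s(x,y)$ of Lemma 5.3, with $w=0$. Let $p$ attain $k=\mathrm{it}(A,B\otimes C)$. Then $s(x,y)\in\Omega$ unless $(x,y)$ is exceptional.

For $N^{1/4}\le i\le N^{1/2}$, the numbers $\log\lambda_i$ span an interval of length $(0.1+o(1))S$, with gaps $O(N^{-1/4})$. Among these eigenvalues we can choose a set $X$ whose logarithms are $2\eta$-separated, with $\#X\ge S/(30\eta)$. Let

$$Y_0=\{\lambda_i:i\le N^{1/10}\},\qquad Y_1=\{\lambda_i:i>N/2\}.$$

By Lemma 5.3, there are $y_0\in Y_0$ and $y_1\in Y_1$ that each form an exceptional pair with at most a quarter of $X$. For at least half of the $x\in X$, the set $\Omega-\Omega$ therefore contains

$$s(x,y_0)-s(x,y_1)=\log x+\big(\beta_2(y_1)-\beta_2(y_0)-\log y_1\big)+O(N^{-3/10}).$$

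These numbers lie in distinct cells, so $|\Omega-\Omega|_\eta\ge S/60$. Corollary 5.2 gives

$$S=O\big(H^3+H^4/\log S\big).$$

This forces $H\ge\log S$ for large $N$, and hence $S\log S=O(H^4)$. The theorem follows from $k\ge2^{H-1}$. □

The bound also holds for random right-hand sides at small tolerances. Take a standard Gaussian right-hand side and a zero initial guess. With probability $1-o(1)$, its coordinates in the basis $u_i\otimes u_j$ all have modulus at least $n^{-2}$, and its squared norm is at most $2n$. Since $\lambda_N/\lambda_1\le n$, each coordinate then carries at least a fraction $n^{-6}/2$ of the squared initial $A$-norm error. Reducing the error by a factor $n^{-4}$ therefore forces $|p|\le1/2$ on the whole spectrum.

## 6 More Than Two Factors

Let $A_d$ be the Kronecker sum of $d$ copies of $T$, that is, the $d$-dimensional Poisson matrix of order $n=N^d$. A product of $d$ factors still gives a subpolynomial count.

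**Theorem 6.1** *Fix $d\ge3$ and put $\theta=(d-2)/(d-1)$. Let $k_d$ be the minimum of $\mathrm{it}(A_d,B_1\otimes\dots\otimes B_d)$ over SPD matrices $B_i\in\mathbb R^{N\times N}$ that commute with $T$. There are constants $\gamma_3,\gamma_4>0$, depending only on $d$, such that for large $n$*

$$\gamma_3\frac{(\log n)^\theta}{(\log\log n)^2}\ \le\ \log k_d\ \le\ (\log n)^\theta\exp\big(\gamma_4\sqrt{\log\log n}\big).$$

### 6.1 The Construction

Scale $T$ so that its spectrum lies in $[1,2^\Lambda]$, with $\Lambda=\Theta(\log n)$. Put $\ell(x)=\lfloor\log_2x\rfloor$. Take the base $g=\lceil\exp\sqrt{\log\Lambda}\,\rceil$, and choose the integer $P$ so that $g^{P-1}\le\Lambda<g^P$.

For $1\le j<d$, let $\pi_j(\ell)$ be the sum of those terms in the base-$g$ expansion of $\ell$ whose positions are congruent to $j$ modulo $d-1$. Define $B_j=b_j(T)$ by

$$b_j(x)=2^{\pi_j(\ell(x))}\quad(j<d),\qquad b_d(x)=x/2^{\ell(x)}.$$

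Consider an eigenvalue $\mu=\sum_jx_j/\prod_jb_j(x_j)$. Write $\ell_j=\ell(x_j)$, and let $\ell_i$ be the largest of $\ell_1,\dots,\ell_{d-1}$. Separating the term $x_d$ gives

$$\mu=2^t+\xi,\qquad 2^{z-1}<\xi\le2^{z+d}, \tag{5}$$

where $t\le\Lambda$ is an integer and

$$z=\ell_i-\sum_{j<d}\pi_j(\ell_j)=\sum_{j<d,\ j\ne i}\big(\pi_j(\ell_i)-\pi_j(\ell_j)\big).$$

Let $Z$ consist of $g^P$ and all sums $\sum_{0\le r<P}\epsilon_rg^r$ whose integer digits satisfy $|\epsilon_r|<g$ and vanish on some residue class modulo $d-1$. Then $z\in Z$.

Every eigenvalue lies either in an interval $[2^{z'-1},2^{z'+d+1}]$ with $z'\in Z$, or between two such intervals belonging to consecutive elements $z'<z''$ of $Z$. In the second case, (5) forces $z\le z'$ and $z'+d<t<z''$. So $\mu$ lies in the ladder with $q=2$, $\alpha=2^{z'+d}$, $u=1$, and $v=z''-z'$. Cutting the spectrum at the endpoints of all these intervals and using Lemmas 2.2 and 2.3, we obtain

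$$\log k_d=O\Big(\#Z\cdot\log\Lambda+\sum\sqrt{z''-z'}\Big), \tag{6}$$

where the sum is over consecutive elements of $Z$.

Fixing the digits in positions $r$ and above confines an element to an interval of length less than $2g^r$. Thus $Z$ is covered by at most

$$n_r=d\,(2g)^{\theta(P-r)+1}$$

such intervals. It follows that $\#Z\le n_0$, and that at most $n_r$ gaps have length $2g^r$ or more. Since $\theta\ge1/2$, the sum in (6) is at most

$$n_0+\sum_{r=0}^{P-1}n_r\sqrt{2g^{r+1}}=O\big(P\,2^Pg^{\theta P+3/2}\big).$$

Both $P$ and $\log g$ are $O(\sqrt{\log\Lambda})$, and $g^P\le g\Lambda$. The upper bound follows. □

### 6.2 The Matching Bound

Return to the unscaled $T$ and the notation of §5. Write $B_i=\exp\beta_i(T)$, and let $p$ attain the iteration count. The logarithms of the preconditioned eigenvalues are

$$s(x_1,\dots,x_d)=\log\sum_ix_i-\sum_i\beta_i(x_i).$$

We find a family of these numbers inside $\Omega_1$ and then apply a sumset inequality.

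*Step 1: windows.* For an integer $a$, window $a$ is the set of eigenvalues $x$ of $T$ with $\log x\in[a,a+1)$. We use only windows whose indices all lie between $N^{1/4}$ and $N^{1/2}$. Each has at least a constant times $N^{1/4}$ elements. For $x$ uniform in a window, $\log x$ falls in any given interval of length $\eta$ with probability $O(\eta)$.

Call a random variable *spread* if it falls in every interval of length $\eta$ with probability $O(\sqrt\eta)$. For each factor $i$ and window $a$, there is a subset $X_{i,a}$ containing at least half the window such that, for $x$ uniform in $X_{i,a}$, one of the following holds:

- Type I: $\beta_i(x)$ is spread.
- Type II: $\log x-\beta_i(x)$ is spread.

To see this, call a cell heavy if $\beta_i$ maps at least a fraction $\sqrt\eta$ of the window into it. There are at most $\eta^{-1/2}$ heavy cells. If at least half the window maps outside them, that part has type I. Otherwise take the part that maps into them. On this part, confining $\log x-\beta_i(x)$ to an interval of length $\eta$ confines $\log x$ to at most $\eta^{-1/2}$ intervals of length $2\eta$. This gives type II.

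*Step 2: bands.* Put $L=\lfloor S/(50d)\rfloor$. Choose bands $I_0<I_1<\dots<I_{2d-2}$, each consisting of $L$ consecutive window numbers, with gaps of at least $L$ between bands. Fix $a_0\in I_0$.

If some $X_{i,a}$ with $a\in I_0\cup\dots\cup I_{d-1}$ has type I, relabel that factor as factor $d$ and put $a_*=a$. Assign the bands $I_d,\dots,I_{2d-2}$ to factors $1,\dots,d-1$, in order. Otherwise put $a_*=a_0$ and assign $I_1,\dots,I_{d-1}$ to these factors.

*Step 3: test tuples.* Choose $x_{i,a}\in X_{i,a}$ uniformly and independently for all $i$ and $a$. For $1\le i<d$, a *test tuple of level $i$* is

$$(x_{1,a_1},\dots,x_{i,a_i},\ x_{i+1,a_0},\dots,x_{d-1,a_0},\ x_{d,a_*}),$$

where $a_1,\dots,a_i$ range over the assigned bands. Coordinate $i$ exceeds the others by a factor of at least $e^{L-1}$. The value of $s$ at this tuple is therefore

$$\big(\log x_i-\beta_i(x_i)\big)-\sum_{j\ne i}\beta_j(x_j)+o(\eta).$$

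The $d$ displayed terms are independent, and one of them is spread. It is term $d$ in the first case of Step 2 and term $i$ in the second. By Lemma 5.1(c), the value lies in $\Omega_2$ with probability $O(HS\sqrt\eta)=O(S^{-d})$.

By Lemma 5.3, applied with all but two coordinates fixed, the value is within $e^{-S}$ of some $t_j$ with probability $O(N^{-1/10})$. There are $O(S^{d-1})$ test tuples. We can therefore fix the $x_{i,a}$ so that every test tuple has its value in $\Omega_1$.

*Step 4: sumsets.* With $a$ ranging over the band of factor $i$, define

$$F_i=\{\lfloor-\beta_i(x_{i,a})\rfloor\},\qquad U_i=\{a+\lfloor-\beta_i(x_{i,a})\rfloor\},\qquad V_i=F_1+\dots+F_i,$$

and let $V_0=\{0\}$. The set $U_i-F_i$ contains the band, so it has at least $L$ elements.

By Step 3, the integer set $U_i+V_{i-1}$ lies within $O(1)$ of a translate of $\Omega_1$. Lemma 5.1(b), with $\Delta=\log^2S$, gives

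$$\#(U_i+V_{i-1})\le D\quad(1\le i<d),\qquad D=O(H\log^2S).$$

Ruzsa's triangle inequality (Tao and Vu (2006), Lemma 2.6), applied to nonempty finite integer sets $U$, $-V$, and $F$, states that

$$\#(U-F)\cdot\#V\le\#(U+V)\cdot\#(F+V).$$

Hence $\#V_i\ge(L/D)\,\#V_{i-1}$, and

$$(L/D)^{d-2}\le\#V_{d-2}\le\#(U_{d-1}+V_{d-2})\le D.$$

Thus $D\ge L^\theta$. Since $k\ge2^{H-1}$, this proves the lower bound in Theorem 6.1. □

## 7 Unrestricted Factors

We return to (1). Without the commutativity assumption, a rank argument still excludes a count that is independent of the mesh.

**Theorem 7.1** *For all SPD $B$ and $C$, $\mathrm{it}(A,B\otimes C)\ge\log_2\log n-O(1)$.*

**Proof.** Let $p$ attain the count $k$ for $M=B\otimes C$, and write $p(M^{-1}A)=I-KA$. The matrix $K$ is a linear combination of the matrices $(M^{-1}A)^jM^{-1}$ with $j<k$, so it is a sum of fewer than $2^k$ Kronecker products. Hence the matrix with entries

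$$w_{ij}=\sqrt{\lambda_i\lambda_j}\,(u_i\otimes u_j)^TK(u_i\otimes u_j)$$

has rank less than $2^k$.

From $\|I-A^{1/2}KA^{1/2}\|_2\le1/2$ we get

$$w_{ii}\ge\tfrac14,\qquad|w_{ij}|\le\frac{3\sqrt{\lambda_i\lambda_j}}{2(\lambda_i+\lambda_j)}.$$

Choose $\Theta(\log n)$ eigenvalues with consecutive ratios of at least $400$. In the corresponding principal submatrix, the moduli of the off-diagonal entries in each row sum to at most $3/19<1/4$. That submatrix is nonsingular, so its order is less than $2^k$. □

We do not know whether SPD factors that fail to commute with $T$ can improve on (2).
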